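# The Memory Cost of a Continuum of Constraints in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms for semi-infinitely constrained Markov decision processes that run for $T$ iterations, evaluate $N$ constraints in each, and carry $M\ge\log T$ bits between iterations. Constraints are indexed by $[0,1]^m$ with $m\ge2$, and each iteration supplies one bounded, unbiased estimate that is Lipschitz in the index. When the indices are drawn uniformly, as in the SI-PDPO method of Wang et al. [2026], every algorithm has worst-case reward gap or constraint violation at least

$$T^{-1/2}+(TM)^{-1/m}+N^{-1/m}T^{-1/(m+2)}+N^{-1/m}(TM/N)^{-1/(2m+2)},$$

up to logarithmic factors. We prove a matching upper bound for exactly compatible policy classes of fixed dimension, when $N\ge2$ and $M$ exceeds a polylogarithmic threshold. We also determine the optimal rate when the algorithm chooses its indices. For a planar index set and fixed $N\ge2$, the optimal rate is $T^{-1/6}$ with uniform indices and polylogarithmic memory, $T^{-1/4}$ with uniform indices and unlimited memory, and $T^{-1/2}$ with chosen indices.

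## 1 Introduction

Many safety requirements must hold at every point of a region, such as a pollution limit along a coast. The Semi-Infinitely Constrained Markov Decision Process (SICMDP) of Zhang et al. [2024] models them by one expected-cost constraint for each $y$ in a compact set $Y$.

Wang et al. [2026] propose a primal-dual method, SI-PDPO, whose multiplier is a measure on $Y$. For exact updates, they bound the reward gap by $O(T^{-1/2})$ and the violation by $O(T^{-1/4})$, apart from approximation, regularization and smoothing terms. Their implementation cannot store a measure. It draws $N$ uniform indices per iteration, keeps the dual density at those points, and transfers it to the next sample by interpolation. The authors suggest that better integration methods or density estimators might be more efficient.

We ask what any such replacement can achieve. The implementation has two restrictions: **1)** it sees noisy constraint values only at $N$ random indices, and **2)** it remembers only about $N$ numbers. These restrictions compound. A small violation can be confirmed only by combining rare observations from distant iterations, and a small memory can do this for only a few locations at a time.

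**Contributions.** For $m\ge2$ and the oracle model of Section 2, our results are as follows.

1) We prove a lower bound in terms of $T$, $N$ and $M$. It covers every way of representing and updating the dual variable. The hard instances have one policy parameter, known dynamics, Slater margin $1/2$ and no approximation error.

2) We show that an error of order $(TM)^{-1/m}$, up to logarithms, remains even if each iteration reveals its estimate at every index. An exact inner-loop maximization therefore cannot replace memory.

3) For exactly compatible policy classes of dimension $d$, with $N\ge2$ and $M\ge\mathrm{poly}(d,\log T)$, we match the lower bounds up to factors polynomial in $d$ and $\log T$.

### 1.1 Related Works

**Semi-infinitely constrained optimization.** SI-CPO [Zhang et al., 2024] searches for the most violated constraint at each iteration. EPO [Zhang et al., 2025] maintains a working set. SI-PDPO builds on the measure-valued method of Wei et al. [2020]. These works prove upper bounds and do not account for memory. We know of no earlier memory lower bound for SICMDPs.

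**Learning with bounded memory.** The closest lower bound is the hide-and-seek theorem of Shamir [2014]: finding one coordinate of bias $\rho$ among $K$, with $M$ bits, takes $\Omega(K/(M\rho^2))$ samples. He also notes that scanning the coordinates in groups nearly attains it. Related bounds appear in Braverman et al. [2016] and Dagan and Shamir [2018], and for prediction with experts in Srinivas et al. [2022] and Peng and Rubinstein [2023].

Lemma A.2 is a Gaussian version of Shamir's argument. His theorem does not apply directly, because our noise must be Lipschitz across indices and each location is observed only sporadically. We construct one noise field that yields a hide-and-seek problem for every configuration of indices.

**Sampling random functions.** Cai and Yuan [2011] and Kassi and Patilea [2025] study mean estimation from discretely observed random functions. Multilevel differences go back to Heinrich [2001], and Eldowa and Gaillard [2026] use hierarchical discretization for Lipschitz bandits with two-point feedback. The terms of our bounds that do not involve $M$ are in the spirit of this literature. Our contribution is the dependence on $M$ and its interaction with $N$.

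## 2 Preliminaries

### 2.1 Semi-Infinitely Constrained Markov Decision Process

Consider a finite MDP with discount factor $\gamma$, initial distribution $\mu$, reward $r$, costs $c_y$ and thresholds $u_y$. The index set is $Y=[0,1]^m$, $m\ge2$, with the $\ell_\infty$ distance. Other vector norms are Euclidean unless marked.

Write $V_f^\pi$ and $A_f^\pi$ for the value and advantage of a signal $f$, and $\nu^\pi$ for the normalized discounted occupancy measure. Put $g^\pi(y)=V^\pi_{c_y}(\mu)-u_y$. We assume that some policy $\pi^*$ maximizes $V_r^\pi(\mu)$ subject to $g^\pi\le0$ on $Y$, and define

$$\mathrm{err}(\pi)=\max\Big\{V_r^{\pi^*}(\mu)-V_r^\pi(\mu),\ \sup_{y\in Y}g^\pi(y),\ 0\Big\}.$$

A mixture draws one of its component policies at time zero. Every mixture has the occupancy measure of some stationary policy [Altman, 1999].

Let $\{\pi_\theta:\theta\in\mathbb R^d\}$ be positive policies with scores $\psi_\theta=\nabla_\theta\log\pi_\theta$. Fix a constant $L\ge1/(1-\gamma)$.

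**Assumption 1 (Exactly compatible policies).** *The scores are bounded by $L$ and $L$-Lipschitz in $\theta$, and $\pi_0(a\mid s)\ge e^{-L}$. For each $\theta$ and each $f\in\{r\}\cup\{c_y:y\in Y\}$, there is a vector $w_f(\theta)$ with $A_f^{\pi_\theta}=w_f(\theta)^\top\psi_\theta$ at every state-action pair.*

Tabular softmax policies are an example. The vector $w_f$ is a natural policy gradient (NPG) direction. The performance difference identity [Agarwal et al., 2021] gives, for every policy $\pi$,

$$V_f^\pi(\mu)-V_f^{\pi_\theta}(\mu)=\frac1{1-\gamma}\big\langle w_f(\theta),\mathbb E_{\nu^\pi}\psi_\theta\big\rangle.\tag{1}$$

### 2.2 Algorithms with Bounded Memory

We model the policy evaluation and gradient subroutines by an oracle.

**Assumption 2 (Unbiased Lipschitz estimates).** *On query $\theta$, the oracle uses fresh randomness to draw a vector $F_r\in\mathbb R^{1+d}$ and a function $F:Y\to\mathbb R^{1+d}$ with*

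$$\mathbb EF_r=\big(V_r^{\pi_\theta}(\mu),w_r(\theta)\big),\qquad \mathbb EF(y)=\big(g^{\pi_\theta}(y),w_{c_y}(\theta)\big).$$

*Almost surely, both are bounded by $L$ and $F$ is $L$-Lipschitz.*

Such estimates arise when costs and thresholds are Lipschitz in $y$ and the same rollouts serve all indices.

A *$(T,N,M)$-algorithm* has a state $W_t\in\{0,1\}^M$. At iteration $t\le T$, it selects $\theta_t$ from $W_{t-1}$. It then sees a list $Z_t$ of $N$ indices, the vector $F_r$ and the values of $F$ on $Z_t$, and computes $W_t$. We distinguish two models.

- With **uniform indices**, $Z_t$ consists of fresh independent uniform points.
- With **chosen indices**, the algorithm selects $Z_t$ together with $\theta_t$.

All maps may depend on $t$ and on a random string that is not charged to memory. Computation within an iteration is unrestricted. The output $\hat\pi$ is either determined by $W_T$, or is the uniform mixture of the $\pi_{\theta_t}$ over a time interval fixed in advance. The mixture need not fit in memory.

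## 3 The Trade-off between Iterations, Indices and Memory

### 3.1 The Lower Bound

Define

$$\varepsilon_{\rm unif}=T^{-1/2}+(TM)^{-1/m}+\big(TN^{1+2/m}\big)^{-\frac1{m+2}}+\big(TMN^{1+2/m}\big)^{-\frac1{2m+2}},\tag{2}$$

$$\varepsilon_{\rm chosen}=T^{-1/2}+(TM)^{-1/m}+(TN)^{-1/m}.\tag{3}$$

Let $\varepsilon_*$ denote the rate for the model under consideration.

**Theorem 1 (Lower bound).** *For each $m\ge2$ there are $c,T_0>0$ with the following property. Let $T\ge T_0$, $N\ge1$ and $M\ge\log T$. For every $(T,N,M)$-algorithm, there is an instance satisfying Assumptions 1–2 with $d=1$, $L=2$ and Slater margin $1/2$ on which*

$$\Pr\Big(\mathrm{err}(\hat\pi)\ge\frac{c\,\varepsilon_*}{\log^4T}\Big)\ge\frac15 .$$

*If the oracle reveals $F$ on all of $Y$, the bound holds with $\varepsilon_*=T^{-1/2}+(TM)^{-1/m}$. If each iteration receives $B\le T$ independent answers at the same parameter and indices, all these bounds hold with $\varepsilon_*/\sqrt B$ in place of $\varepsilon_*$.*

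The proof is in Appendix A.1. An informal count explains the last term of (2). A violation of height $h$ can hide in any of $h^{-m}$ cells, and an iteration hits a given cell with probability about $Nh^m$. Subtracting the value at the nearest other index leaves noise of size $N^{-1/m}$, so about $N^{-2/m}h^{-2}$ hits are needed. With $M$ bits, about $M$ cells can be followed at once. Hence

$$T\approx\frac{h^{-m}}M\cdot\frac{N^{-2/m}h^{-2}}{Nh^m}.$$

**Remark 1 (Consequences for SI-PDPO).** Suppose SI-PDPO uses a fixed number of oracle answers per iteration and stores numbers to $O(\log T)$ bits. Then $M=O((N+d)\log T)$, so its worst-case error is

$$\tilde\Omega\big(N^{-1/m}T^{-1/(2m+2)}\big).$$

This holds for all step sizes, regularizers, quadrature weights and density estimators of that size. For fixed $N$, the rate is slower than $T^{-1/4}$ for every $m\ge2$. Reaching $\tilde O(T^{-1/2})$ requires $N=\tilde\Omega(T^{m^2/(2m+2)})$. Theorem 3 of Wang et al. [2026] concerns exact updates and is not contradicted.

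**Remark 2 (Comparison with the inner-loop approach).** Consider a primal method that keeps only a few parameter vectors and counters, at the same precision, but maximizes its estimate over $Y$ exactly. With batches of size $B\le T$, its worst-case error is $\tilde\Omega(B^{-1/2}T^{-1/m})$. For $m\ge3$, this exceeds the statistical rate $(BT)^{-1/2}$. No correction for the over-conservative bias of a noisy maximum can close this gap without more memory.

### 3.2 A Primal-Dual Method with Bounded Memory

With little memory, a single pass over all the constraints already uses nearly the whole budget in Theorem 1. A matching algorithm can therefore afford only polylogarithmically many passes, far fewer than one per gradient step.

We use the finite-dimensional structure in (1). The reward and all constraint values of $\pi$ are affine functions of

$$x(\pi)=\frac1{1-\gamma}\mathbb E_{\nu^\pi}\psi_0\in\mathbb R^d .$$

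The algorithm searches for $x(\pi^*)$ using three components. It does not need to know the dynamics.

**Sweep.** A depth-first traversal of the dyadic cubes estimates these affine functions, one small group at a time. With uniform indices, we use nearest neighbors as control variates, an idea of Leluc et al. [2025].

**Tracking.** A first sweep selects $O(d\log T)$ cubes whose constraint values approximately determine all the others. This is a standard core-set construction; see Yin et al. [2022]. Given a target $x$, primal-dual NPG on this set either reaches the target or certifies that $x(\pi^*)$ lies elsewhere. This follows the approachability view of Miryoosefi et al. [2019].

**Localization.** A cutting-plane method selects $O(d\log T)$ targets. It needs one sweep per target, much as multi-pass algorithms solve low-dimensional linear programs [Chan and Chen, 2007].

### 3.3 Convergence Analysis

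**Theorem 2 (Matching upper bound).** *Let $m\ge2$. There is a constant $C=C(m,L)$ such that, for $T\ge3$, $N\ge2$ and $M\ge C(d\log T)^C$, each of the two models admits a $(T,N,M)$-algorithm satisfying*

$$\Pr\big(\mathrm{err}(\hat\pi)\le C(d\log T)^C\,\varepsilon_*\big)\ge\frac9{10}$$

*on every instance that obeys Assumptions 1–2.*

The proof is in Appendix A.2 and does not use Slater's condition. For fixed $d$ and $L\ge2$, the two theorems give the following optimal rates up to logarithms.

| Indices | Memory | Optimal error | $m=2$, fixed $N\ge2$ |
|---|---|---|---|
| Uniform | $N\,\mathrm{polylog}\,T$ | $T^{-1/2}+N^{-1/m}T^{-1/(2m+2)}$ | $T^{-1/6}$ |
| Uniform | Unlimited | $T^{-1/2}+N^{-1/m}T^{-1/(m+2)}$ | $T^{-1/4}$ |
| Chosen | $N\,\mathrm{polylog}\,T$ or more | $T^{-1/2}+N^{-1/m}T^{-1/m}$ | $T^{-1/2}$ |

## 4 Conclusion

Under Assumptions 1–2 and for fixed policy dimension, we have determined, up to logarithms, how iterations, sampled indices and memory limit accuracy in SICMDPs. Storing about as many numbers as there are indices costs nothing when the indices are chosen. It worsens the convergence exponent when they are resampled uniformly.

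**Limitations.** The upper bound uses exact compatibility and Lipschitz estimates, which are stronger than the corresponding assumptions of Wang et al. [2026]. The optimal rate without them may be worse. The algorithm computes centroids, and we do not bound its running time. We have not optimized the dependence on $d$ or $B$, and we do not treat $m=1$. The lower bound relies on noisy estimates and does not cover algorithms that re-evaluate old rollouts at new indices.

## References

A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

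T. Cai and M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics*, 2011.

T. Chan and E. Chen. Multi-pass geometric algorithms. *Discrete & Computational Geometry*, 2007.

Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.

K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

O. Kassi and V. Patilea. Optimal inference for the mean of random functions. arXiv:2504.11025, 2025.

R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: Control neighbors for optimal convergence. *Bernoulli*, 2025.

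S. Miryoosefi, K. Brantley, H. Daumé III, M. Dudík, and R. Schapire. Reinforcement learning with convex constraints. *NeurIPS*, 2019.

B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. *FOCS*, 2023.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

V. Srinivas, D. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. *STOC*, 2022.

D. Wang, L. Zhang, H. Ye, G. Dai, and I. Tsang. A primal-dual approach for semi-infinitely constrained reinforcement learning. *NeurIPS*, 2026.

B. Wei, W. Haskell, and S. Zhao. An inexact primal-dual algorithm for semi-infinite programming. *Mathematical Methods of Operations Research*, 2020.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

J. Zhang, Y. Yang, H. Wang, L. Zhang, and S. E. Li. Exchange policy optimization algorithm for semi-infinite safe reinforcement learning. arXiv:2511.04147, 2025.

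L. Zhang, Y. Peng, W. Yang, and Z. Zhang. Semi-infinitely constrained Markov decision processes and provably efficient reinforcement learning. *IEEE TPAMI*, 2024.

## A Omitted Proofs

### A.1 Proof of Theorem 1

In this subsection, constants depend only on $m$. We write $\ell=\log T$, and $o(1)$ terms vanish as $T\to\infty$, uniformly in $N$ and $M$.

Let $h=2^{-J}$ with $J\ge1$. For $0\le j\le J$ and $v\in(2^{-j}\mathbb Z)^m\cap Y$, define

$$\varphi_{j,v}(y)=\big(2^{-j}-\|y-v\|_\infty\big)_+,\qquad \Phi(\xi)=\sum_{j,v}\xi_{j,v}\varphi_{j,v}.$$

Let $e_{j,v}$ be the coordinate vectors, and let $\|f\|_{\rm BL}$ be the larger of the supremum norm and the Lipschitz constant of $f$. At most $2^m$ tents of each level are nonzero at any point, so

$$\|\Phi(\xi)\|_{\rm BL}\le2^{m+1}(J+1)\|\xi\|_\infty.\tag{4}$$

Let $\mathcal V$ consist of the $K=(2h)^{-m}$ points whose coordinates are all odd multiples of $h$. For $v\in\mathcal V$, the open cubes $O_v=\{\varphi_{J,v}>0\}$ are disjoint.

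**Lemma A.1 (Hiding a fine tent in a coarse one).** *For every finite list $Z$, there are vectors $\zeta_v(Z)$, $v\in\mathcal V$, with disjoint supports such that*

$$\Phi(\zeta_v(Z))=\varphi_{J,v}\ \text{ on }Z,\qquad \|\zeta_v(Z)\|^2\le\mathbf 1\{Z\cap O_v\neq\emptyset\}.$$

*If $Z$ consists of $N$ independent uniform points, then $\mathbb E\|\zeta_v(Z)\|^2\le CJN^{1+2/m}h^{m+2}$.*

*Proof.* If $Z$ misses $O_v$, take $\zeta_v=0$. Otherwise let $z$ be an entry of $Z$ nearest to $v$. Let $D$ be the distance from $v$ to the remaining entries, capped at $1$. If $D\le8h$, take $\zeta_v=e_{J,v}$.

If $D>8h$, choose $j$ with $D/8<2^{-j}\le D/4$. Then $0\le j<J$. Let $v'$ be a level-$j$ grid point nearest to $z$, so that $\varphi_{j,v'}(z)\ge2^{-j-1}$. Every other entry $z'$ satisfies

$$\|z'-v'\|_\infty\ge D-h-2^{-j-1}>2^{-j}.$$

Thus both $\varphi_{j,v'}$ and $\varphi_{J,v}$ vanish at $z'$, and we take

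$$\zeta_v=\frac{\varphi_{J,v}(z)}{\varphi_{j,v'}(z)}\,e_{j,v'}.$$

Its norm is at most $2^{j+1}h$. In both cases, $\|\zeta_v\|\le\min\{1,16h/D\}$.

The tent selected for $v$ is positive on exactly those entries of $Z$ that lie in $O_v$. Distinct $v$ therefore select distinct tents, and the supports are disjoint.

For uniform points, let $D_i$ be the capped distance from $v$ to the entries other than $z_i$. It is independent of $z_i$. Since $m\ge2$, for all $a>0$,

$$\Pr(D_i<a)\le\min\{1,N(2a)^m\}\le4N^{2/m}a^2 .$$

Consequently,

$$\mathbb E\min\{1,16h/D_i\}^2\le h^2+\int_{h^2}^1\Pr\big(D_i<16h/\sqrt t\big)\,dt\le CJN^{2/m}h^2 .$$

Multiply by $\Pr(z_i\in O_v)=(2h)^m$ and sum over $i$. ∎

**Lemma A.2 (Information retained in memory).** *Under $\mathbb P_0$, let $X$ be a standard Gaussian vector. Under $\mathbb P_v$, $v=1,\dots,K$, shift its mean by $a_v$. Suppose the $a_v$ are orthogonal and $\|a_v\|\le s\le1/2$. If $W$ is a function of $X$ with at most $2^M$ values, then*

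$$\frac1K\sum_v\mathrm{KL}\big(\mathbb P_0^W\,\|\,\mathbb P_v^W\big)\le\frac MK+Ce^{-1/(16s^2)} .$$

*Proof.* Indices with $a_v=0$ contribute nothing. For the others, the variables $U_v=\langle X,a_v\rangle/\|a_v\|$ are independent standard Gaussians under $\mathbb P_0$. All expectations below are under $\mathbb P_0$.

Fix $v$, and let $\Gamma=\exp(\|a_v\|U_v-\|a_v\|^2/2)$. The divergence equals $-\mathbb E\log\mathbb E[\Gamma\mid W]$. Let $\tilde\Gamma$ be $\Gamma$ clipped to $[1/2,2]$, and put

$$R=\log(\Gamma/\tilde\Gamma),\qquad H=\mathbb E[\tilde\Gamma\mid W].$$

Jensen's inequality for the conditional law tilted by $\tilde\Gamma/H\le4$ gives

$$\log\mathbb E[\Gamma\mid W]\ge\log H-4\,\mathbb E\big[|R|\mid W\big].$$

Since $-\log H\le(1-H)+(1-H)^2$ for $H\ge1/2$,

$$\mathrm{KL}\big(\mathbb P_0^W\|\mathbb P_v^W\big)\le\mathrm{Var}(H)+2\,\mathbb E|\Gamma-\tilde\Gamma|+4\,\mathbb E|R| .$$

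Clipping occurs only if $|U_v|>1/(2s)$, which has probability at most $2e^{-1/(8s^2)}$. Both $\Gamma$ and $\log\Gamma$ have bounded second moments. By Cauchy–Schwarz, the last two terms are at most $Ce^{-1/(16s^2)}$.

The variable $\tilde\Gamma$ is a function of $U_v$ with range of length $3/2$. Pinsker's inequality therefore gives $\mathrm{Var}(H)\le\frac98I(U_v;W)$. By independence, $\sum_vI(U_v;W)\le M\log2$. Since $\frac98\log2<1$, the claim follows. ∎

*Proof of Theorem 1.* We first take $B=1$.

**Instances.** Let $\gamma=1/2$ and $S=T^6$. At the initial state, action $0$ leads to an absorbing state with no reward or cost. Action $1$ leads to an absorbing state $k$ drawn uniformly from $\{1,\dots,S\}$. State $k$ has reward $1$ and cost $1+f_k(y)$. The initial state has no reward or cost, and $u_y=1/2$.

If $p$ is the probability of action $1$ at the initial state and $\bar f=S^{-1}\sum_kf_k$, then

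$$V_r^\pi(\mu)=p,\qquad g^\pi(y)=p\big(1+\bar f(y)\big)-\tfrac12 .$$

Let $\pi_\theta$ have $p=1/(1+e^{-\theta})$ and be uniform at the other states, where both actions have the same effect. The score is $a-p$ at the initial state and zero elsewhere. Hence $w_r=1$ and $w_{c_y}=1+\bar f(y)$. The oracle draws a uniform $k$ and returns

$$F_r=(p,1),\qquad F(y)=\big(p(1+f_k(y))-\tfrac12,\ 1+f_k(y)\big).$$

If $\|f_k\|_{\rm BL}\le1/2$ for all $k$, Assumptions 1–2 hold with $L=2$, and $p=0$ has Slater margin $1/2$. Moreover,

$$p^*=\frac1{2+2\max_y\bar f(y)},\qquad \mathrm{err}(\pi)\ge\frac{|p-p^*|}2.\tag{5}$$

**Parameters.** Let $\varepsilon\in[T^{-1/2},1]$ be the largest term of $\varepsilon_*$. If $\varepsilon=T^{-1/2}$, set $h=1/2$ and $\rho=T^{-1/2}$. Otherwise take

$$h=2^{-J}\in\Big(\frac\varepsilon{2\ell},\frac\varepsilon\ell\Big],\qquad \rho=\frac1{\ell\sqrt{32(m+2)}}.$$

In both cases $J\le C\ell$, $K\le T^m$, and $\Delta:=\rho h/\ell^2\ge c\varepsilon/\ell^4$.

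Draw independent standard Gaussian vectors $\xi^1,\dots,\xi^S$. Under hypothesis $0$, set $f_k=\ell^{-2}\Phi(\xi^k)$. Under hypothesis $v\in\mathcal V$, set

$$f_k=\ell^{-2}\big(\Phi(\xi^k)+\rho\varphi_{J,v}\big).$$

With probability $1-o(1)$, every coordinate of every $\xi^k$ and of $S^{-1/2}\sum_k\xi^k$ is at most $C\sqrt\ell$ in absolute value. Call such a draw *good*.

By (4), for large $T$ a good draw has $\|f_k\|_{\rm BL}\le1/2$, and the noise in $\bar f$ is at most $T^{-3}$. By (5), it has $p^*\ge\frac12-T^{-3}$ under hypothesis $0$ and $p^*\le\frac12-\frac\Delta3$ under hypothesis $v$.

**Reduction to testing.** If the output is a mixture, append a counter that sums the action probabilities of its components, each rounded to a multiple of $T^{-2}$. The state now has at most $7M$ bits and determines the output probability $p$ within $T^{-2}$.

Except with probability $T^2/S$, the oracle never draws the same $k$ twice. Up to $o(1)$ in total variation, we may therefore give each iteration a fresh Gaussian vector. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the final state and random string in this modified experiment. We will show that

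$$\mathrm{TV}(\mathbb P_0,\mathbb P_v)\le\tfrac12\quad\text{for some }v.\tag{6}$$

Given (6), consider the test that compares the rounded $p$ with $\frac12-\frac\Delta6$. Under one of the two hypotheses, it errs with probability at least $\frac14-o(1)$. On a good draw, an error of the test implies $\mathrm{err}(\hat\pi)\ge\Delta/16$ by (5). Averaging over draws gives a fixed good instance on which this has probability at least $1/5$.

It remains to prove (6) for each possible value of $\varepsilon$.

**Terms without memory.** By Lemma A.1, the answer at iteration $t$ can be generated from $\theta_t$, $Z_t$ and a Gaussian vector $X_t$ with identity covariance, by a map that is the same under all hypotheses. The mean of $X_t$ is $0$ under hypothesis $0$ and $\rho\zeta_v(Z_t)$ under hypothesis $v$. We may also use $e_{J,v}$ in place of $\zeta_v(Z_t)$, and this choice is valid even when all of $F$ is revealed. The chain rule gives

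$$\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{\rho^2}2\sum_{t=1}^T\mathbb E_0\|\zeta_v(Z_t)\|^2 .$$

- If $\varepsilon=T^{-1/2}$, this is at most $1/2$.
- If $\varepsilon=(TN)^{-1/m}$, its average over $v$ is at most $\rho^2TN/(2K)=o(1)$.
- If $\varepsilon$ is the third term of (2), it is at most $C\rho^2\ell(h/\varepsilon)^{m+2}=o(1)$.

Pinsker's inequality gives (6) in all three cases.

**Terms with memory.** Condition on the random string and, in the uniform model, on all indices. Suppose the iterations are split into $n$ consecutive blocks such that, within each block, the stacked mean shifts are fixed orthogonal vectors of squared norm at most $1/(32\ell)$.

Given the state at the start of a block, the state at its end is a function of that block's Gaussian vectors. Apply Lemma A.2 to each block, and the chain rule to the states at block boundaries. For the conditional laws, this yields

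$$\frac1K\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le\frac{7nM}K+\frac CT.\tag{7}$$

If $\varepsilon=(TM)^{-1/m}$, use the shifts $\rho e_{J,v}$ and blocks of one iteration. Then $nM/K\le(2/\ell)^m=o(1)$, which gives (6).

Finally, suppose $\varepsilon$ is the last term of (2). Put

$$\iota=\min\{1,\ CJN^{1+2/m}h^{m+2}\},$$

with the constant of Lemma A.1. Use the shifts $\rho\zeta_v(Z_t)$ and blocks of $\lceil1/\iota\rceil$ iterations, so that $n\le T\iota+1$.

For a fixed block and a fixed $v$, the variables $\|\zeta_v(Z_t)\|^2$ are independent, lie in $[0,1]$, and have total mean at most $2$. Hence

$$\mathbb E\exp\Big(\sum_t\|\zeta_v(Z_t)\|^2\Big)\le e^4.$$

There are at most $T^{m+1}$ such sums. With probability at least $1-e^4/T$ over the indices, all of them are at most $(m+2)\ell$. Since $\rho^2(m+2)\ell=1/(32\ell)$, inequality (7) then applies.

Because $\varepsilon$ is at least the third term of (2), we have $TN^{1+2/m}\varepsilon^{m+2}\ge1$. Together with $TMN^{1+2/m}\varepsilon^{2m+2}=1$, this gives $M\varepsilon^m\le1$. Therefore

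$$\frac{nM}K\le C\ell\Big(\frac h\varepsilon\Big)^{2m+2}+C\Big(\frac h\varepsilon\Big)^m=o(1).$$

Pinsker's inequality and averaging over the conditioning give (6).

**Batches.** For $B\le T$, replace $\rho$ by $\rho/\sqrt B$ and stack the $B$ Gaussian vectors of each iteration. The stacked shifts keep their norms and their orthogonality. A repeated $k$ has probability at most $T^4/S=o(1)$, and $\Delta\ge cT^{-1}\ell^{-4}$ still dominates the errors $T^{-2}$ and $T^{-3}$. The rest of the proof is unchanged. ∎

### A.2 Proof of Theorem 2

Constants now depend on $m$ and $L$. The relation $a\lesssim b$ means $a\le C(d\log T)^Cb$. Since $\mathrm{err}\le2L$ for mixtures of the $\pi_\theta$, we may assume $d\le T$.

Fix $\epsilon\in[T^{-1/2},1]$, and choose $J$ with $2^{-J}\in(\epsilon/2,\epsilon]$. A dyadic cube of level $j$ has side $h_j=2^{-j}$. We call cubes of level $J$ *leaves*.

For a function $F$ and a cube $Q$, let $F(Q)$ be the average of $F$ over $Q$ in the uniform model, and its value at the center of $Q$ in the chosen model. Set $\omega_j=N^{-1-2/m}h_j^{-m}$ in the uniform model and $\omega_j=0$ in the chosen model.

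For a leaf $Q$, put $G_Q(\pi)=g^\pi(Q)$, and let $\beta_Q=\mathbb EF(Q)$ at $\theta=0$. Similarly, put $G_r(\pi)=V_r^\pi(\mu)$ and $\beta_r=\mathbb EF_r$. Write $\beta[x]=\langle\beta,(1,x)\rangle$. By (1), for every leaf $i$ and for $i=r$,

$$G_i(\pi)=\beta_i[x(\pi)],\qquad\|x(\pi)\|\le L^2.\tag{8}$$

Let $\mathcal X=\{x:\|x\|\le L^2+1\}$. An estimate $\hat\beta_i$ is *accurate* if $\|\hat\beta_i-\beta_i\|\le\epsilon/(L^2+2)$. In that case $|\hat\beta_i[x]-\beta_i[x]|\le\epsilon$ on $\mathcal X$, and $\|\hat\beta_i\|\le L+1$. We first use exact arithmetic and treat rounding at the end.

**Lemma A.3 (One iteration).** *For each level-$j$ cube $Q$, one oracle answer gives an estimate $\hat F(Q)$ with*

$$\mathbb E[\hat F(Q)\mid F]=F(Q),\qquad\mathbb E\|\hat F(Q)-F(Q)\|^2\le C(h_j^2+\omega_j).$$

*In the uniform model, one answer serves all cubes. In the chosen model, each cube uses one index.*

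*Proof.* In the chosen model, query the center. In the uniform model, let $n=\lfloor N/2\rfloor$. Among $z_1,\dots,z_n$, let $z_*$ be nearest to the center of $Q$, at distance $D$. Set

$$\hat F(Q)=F(z_*)+\frac1{nh_j^m}\sum_{i=n+1}^{2n}\mathbf 1\{z_i\in Q\}\big(F(z_i)-F(z_*)\big).$$

Given $F$ and $z_*$, this has mean $F(Q)$ and variance at most $L^2(D+h_j)^2/(nh_j^m)$. Since $\Pr(D>a)\le e^{-na^m}$, we have $\mathbb ED^2\le Cn^{-2/m}$. Finally, $h_j^2/(Nh_j^m)$ is at most $h_j^2$ if $Nh_j^m\ge1$, and at most $\omega_j$ otherwise. ∎

**Lemma A.4 (Sweep).** *Let $P$ be a power of two, with $2P\le N$ in the chosen model. There is a procedure that stores $\lesssim P$ numbers and lists every leaf $Q$ with an estimate $\hat\beta_Q$. With probability at least $1-T^{-2}/100$, all estimates are accurate. The number of iterations is*

$$\lesssim T_\epsilon:=\epsilon^{-2}+\frac{\epsilon^{-m}}P+\Big(1+\frac{\epsilon^{-m}}P\Big)\frac{\omega_J}{\epsilon^2}.$$

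*Proof.* Query $\theta=0$ throughout. The increment of a cube $Q$ with parent $Q^+$ is $\mathbb EF(Q)-\mathbb EF(Q^+)$. For the root, omit the second term. By Lemma A.3 and the Lipschitz bound, $\hat F(Q)-\hat F(Q^+)$ is unbiased for the increment, with second moment at most $\sigma_j^2=C(h_j^2+\omega_j)$.

To estimate one coordinate within $2\delta$, clip its samples to $\pm\sigma_j^2/\delta$ and average them. The bias is at most $\delta$. By Bernstein's inequality, $C(1+\sigma_j^2/\delta^2)\log T$ samples suffice, with failure probability small enough for a union bound over all cubes and coordinates. Only a running sum is stored. Take

$$\delta=\frac{\epsilon}{4(L^2+2)(J+1)\sqrt{d+1}},$$

so that the sum of estimated increments from the root to any leaf is accurate, with a factor of two to spare.

Process the cubes in groups of at most $P$ on a common level, starting from the root. For a group, estimate all its increments simultaneously and add them to the parents' estimates. Then split its children into as few groups as possible, and process these recursively, one after another.

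At most $J+1$ groups are stored at a time, and level $j$ has $\max\{1,h_j^{-m}/P\}$ groups. As $h_j\ge\epsilon/2$, the number of iterations is

$$\lesssim\sum_{j=0}^J\Big(1+\frac{h_j^{-m}}P\Big)\frac{h_j^2+\omega_j}{\epsilon^2}\lesssim T_\epsilon,$$

where the last step uses $m\ge2$. ∎

An accurate $\hat\beta_r$ is obtained in the same way.

**Lemma A.5 (Core set).** *From one accurate sweep, one can select online a set $E$ consisting of $r$ and at most $Cd\log T$ leaves, with the following property. With $q=\sqrt{|E|}$, for all $x,x'\in\mathcal X$ and all leaves $Q$,*

$$|\beta_Q[x]-\beta_Q[x']|\le Cq\Big(\epsilon+\max_{i\in E}|\beta_i[x]-\beta_i[x']|\Big).\tag{9}$$

*Proof.* Start from $E=\{r\}$, and let $\Sigma=\epsilon^2I+\sum_{i\in E}\hat\beta_i\hat\beta_i^\top$. When a leaf $Q$ is listed, add it to $E$ if $\hat\beta_Q^\top\Sigma^{-1}\hat\beta_Q>1$.

Each addition at least doubles $\det\Sigma$. The determinant stays between $\epsilon^{2(d+1)}$ and $(C\epsilon^{-m})^{d+1}$, which bounds $|E|$.

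For the final $\Sigma$, every leaf satisfies $\langle\hat\beta_Q,z\rangle^2\le z^\top\Sigma z$ for all $z$. This is immediate if $Q$ was added. Otherwise it follows from Cauchy–Schwarz, since $\Sigma$ only increases. Take $z=(0,x-x')$ and use accuracy. ∎

We keep the estimates $\hat\beta_i$, $i\in E$, from this sweep, and write $G(\pi)=(G_i(\pi))_{i\in E}$.

**Lemma A.6 (Tracking).** *Let $x\in\mathcal X$, $b=(\hat\beta_i[x])_{i\in E}$ and $\delta_0\in(0,1)$. There is a procedure that stores $\lesssim1$ numbers, runs for $\lesssim(1+\omega_J)/(\epsilon\delta_0)^2$ iterations, and returns $\hat e,\bar\lambda\in\mathbb R^E$ with $\|\bar\lambda\|\le1$. Let $\bar\pi$ be the uniform mixture of its iterates. For any stationary policy $\pi'$ fixed before the run, with probability at least $1-\delta_0$,*

$$\|\hat e-(G(\bar\pi)-b)\|\le\epsilon,\qquad\|G(\bar\pi)-b\|\le\langle\bar\lambda,G(\pi')-b\rangle+\epsilon.\tag{10}$$

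*Proof.* At step $t$, write $\pi_t=\pi_{\theta_t}$. Lemma A.3 and $F_r$ give unbiased estimates $\hat G_{t,i}$ and $\hat w_{t,i}$ of the value and NPG direction for each $i\in E$. In the chosen model, a step uses $|E|$ iterations at the same parameter. The conditional expectation of $\|\hat G_t-b\|^2+\sum_i\|\hat w_{t,i}\|^2$ is at most $\sigma^2=C|E|(1+\omega_J)$.

Start from $\theta_1=0$ and $\lambda_1=0$. With $\eta=1/(\sigma\sqrt n)$, perform $n$ steps of

$$z_t=\sum_{i\in E}\lambda_{t,i}\hat w_{t,i},\qquad\theta_{t+1}=\theta_t-\eta z_t,\qquad\lambda_{t+1}=\mathrm{Proj}\big(\lambda_t+\eta(\hat G_t-b)\big),$$

where the projection is onto the unit ball. Return the averages $\hat e$ of $\hat G_t-b$ and $\bar\lambda$ of $\lambda_t$.

*Dual updates.* Telescoping the squared distance from $\lambda_t$ to an arbitrary unit vector gives

$$\|\hat e\|\le\frac1n\sum_t\langle\lambda_t,\hat G_t-b\rangle+\frac1{2\eta n}+\frac\eta{2n}\sum_t\|\hat G_t-b\|^2.\tag{11}$$

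*Primal updates.* We use the NPG potential of Agarwal et al. [2021]. Let $\Psi_t=\mathbb E_{\nu^{\pi'}}\log(\pi'/\pi_t)\ge0$ and $\bar\psi_t=\mathbb E_{\nu^{\pi'}}\psi_{\theta_t}$. Assumption 1 gives $\Psi_1\le L$ and

$$\Psi_t-\Psi_{t+1}\ge-\eta\langle\bar\psi_t,z_t\rangle-\tfrac12L\eta^2\|z_t\|^2 .$$

Summing over $t$,

$$-\frac1n\sum_t\langle\bar\psi_t,z_t\rangle\le\frac L{\eta n}+\frac{L\eta}{2n}\sum_t\|z_t\|^2.\tag{12}$$

By (1), the conditional mean of $-\langle\bar\psi_t,z_t\rangle$ is $(1-\gamma)\langle\lambda_t,G(\pi_t)-G(\pi')\rangle$.

Replace each summand by its conditional mean in $\hat e$, in the first sum of (11), and on the left of (12). Each of the three errors is a martingale average with expected norm at most $C\sigma/\sqrt n$. The remaining terms of (11) and (12) are nonnegative and also have expectation at most $C\sigma/\sqrt n$.

Adding (11) to $(1-\gamma)^{-1}$ times (12) thus proves (10) with $\epsilon$ replaced by a nonnegative random variable of mean at most $C\sigma/\sqrt n$. For $n=\lceil C'\sigma^2/(\epsilon\delta_0)^2\rceil$, Markov's inequality makes this variable at most $\epsilon/2$ with probability $1-\delta_0$. ∎

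*Proof of Theorem 2.*

**The algorithm.** Construct $E$ and set $\mathcal K=\mathcal X$. Repeat the following round $n_0=\lceil Cd\log T\rceil$ times, stopping early if $\mathcal K$ has volume zero. Let $x_0$ be the centroid of $\mathcal K$.

1. Run a sweep. If one of its estimates has $\hat\beta_Q[x_0]>2\epsilon$, intersect $\mathcal K$ with $\{x:\hat\beta_Q[x]\le2\epsilon\}$ and end the round.
2. Otherwise, track $x_0$. If $\|\hat e\|>5q\epsilon$, intersect $\mathcal K$ with $\{x:\sum_{i\in E}\bar\lambda_i(\hat\beta_i[x]-b_i)\ge\epsilon\}$ and end the round.
3. Otherwise, *accept* $x_0$, and intersect $\mathcal K$ with $\{x:\hat\beta_r[x]\ge\hat\beta_r[x_0]+\epsilon\}$.

Finally, track the last accepted point $\hat x$ once more, and output the mixture $\hat\pi$ of that run. Pad with idle iterations so that this run occupies a fixed interval.

Take $\delta_0=1/(20(n_0+1))$. In step 2, apply Lemma A.6 with $\pi'=\pi^*$. The comparator for the last run is specified below. Provided the algorithm fits in $T$ iterations, a union bound shows that all subroutines succeed with probability at least $9/10$. We work on this event. Outside it, the algorithm may idle if it would exceed its resources or has accepted no point.

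**Reward gap.** Let $\mathcal B\subset\mathcal X$ be the ball of radius $\epsilon/(L+1)$ around $x(\pi^*)$. For $x\in\mathcal B$, every accurate estimate satisfies $|\hat\beta_i[x]-G_i(\pi^*)|\le2\epsilon$.

Since $G_Q(\pi^*)\le0$, step 1 removes no point of $\mathcal B$. Neither does step 2, because (10) gives, for $x\in\mathcal B$,

$$\sum_{i\in E}\bar\lambda_i(\hat\beta_i[x]-b_i)\ge\langle\bar\lambda,G(\pi^*)-b\rangle-2q\epsilon\ge\|\hat e\|-2\epsilon-2q\epsilon>\epsilon .$$

Every round removes the centroid. By the theorem of Grünbaum [1960], a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each round therefore multiplies the volume of $\mathcal K$ by at most $1-1/e$.

For a large enough constant in $n_0$, the final volume is below that of $\mathcal B$. Some point of $\mathcal B$ was then removed, necessarily in step 3. Accepted points have increasing values of $\hat\beta_r$, so

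$$\hat\beta_r[\hat x]\ge V_r^{\pi^*}(\mu)-3\epsilon .$$

Let $b$ be the target vector of $\hat x$. By (10), the run that accepted $\hat x$ produced a mixture $\bar\pi$ with $\|G(\bar\pi)-b\|\le6q\epsilon$. For the last run, take as comparator a stationary policy with the same occupancy measure as $\bar\pi$. This policy is used only in the analysis. Then (10) gives $\|G(\hat\pi)-b\|\le7q\epsilon$. Since $r\in E$, the reward gap is at most $10q\epsilon$.

**Constraint violation.** By (8), $|\beta_i[x(\hat\pi)]-\beta_i[\hat x]|\le8q\epsilon$ for all $i\in E$. Since $\hat x$ passed step 1, $\beta_Q[\hat x]\le3\epsilon$ for every leaf. Inequality (9) gives $G_Q(\hat\pi)\le Cq^2\epsilon$. The function $g^{\hat\pi}$ is $L$-Lipschitz and leaves have side at most $\epsilon$, so

$$\mathrm{err}(\hat\pi)\le Cq^2\epsilon\le C\epsilon\,d\log T .$$

**Memory.** The algorithm stores $E$, its estimates, the workspace of one subroutine, and a record of each round. The record is the type of the cut and its vector $\hat\beta_Q$ or $\bar\lambda$. The sets $\mathcal K$ and their centroids are recomputed from these records. In total, $\lesssim P$ numbers are stored.

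Each stored number is at most $CT^C$ in magnitude, because $\|\hat F(Q)\|\le Ch_J^{-m}$. Round stored numbers toward zero to multiples of $T^{-C'}$. This keeps $\lambda_t$ in the unit ball. Per step, it changes the running sums and the two potentials of Lemma A.6 by at most $CT^{C-C'}$, since the scores are bounded. For large $C'$, the accumulated errors fit within the factor of two left in Lemmas A.4 and A.6. Hence $\lesssim P$ bits suffice.

**Iterations.** Choose the largest admissible $P$ for which the algorithm fits in $M$ bits. Then $M\lesssim P$ in the uniform model, and $\min\{M,N\}\lesssim P$ in the chosen model. There are at most $n_0+1$ sweeps and $n_0+1$ tracking runs, so the total number of iterations is $\lesssim T_\epsilon$. In the uniform model,

$$T_\epsilon\lesssim\frac1{\epsilon^2}+\frac1{M\epsilon^m}+\frac1{N^{1+2/m}\epsilon^{m+2}}+\frac1{MN^{1+2/m}\epsilon^{2m+2}} .$$

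In the chosen model,

$$T_\epsilon\lesssim\frac1{\epsilon^2}+\frac1{M\epsilon^m}+\frac1{N\epsilon^m}.$$

Each term equals $T$ when $\epsilon$ is the corresponding term of (2) or (3), and each decreases at least quadratically in $\epsilon$. Thus $\epsilon=C(d\log T)^C\varepsilon_*$ with a large enough $C$ keeps the total below $T$. If this value exceeds $1$, the theorem follows from $\mathrm{err}(\pi_0)\le2L$. ∎
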